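# Invertibility of Observation-Driven Neural Networks with Time-Varying Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observation-driven neural networks revise their parameters by one gradient step per observation. Kooiker, van Brummelen and Schaumburg (2026) prove that this filter is invertible when the hidden layers are frozen, and leave time-varying hidden layers open. We prove invertibility with all layers time-varying, for Tanh and Sigmoid networks of any depth and width under the Huber loss. The result holds for every positive weight decay, almost every intercept and all sufficiently small step sizes, under mixing and support conditions that allow misspecification and lagged targets. No curvature condition is imposed. The expected loss may have many local minima, yet all initializations converge exponentially fast, almost surely, to one stationary path. We show that stationarity and ergodicity alone cannot give this conclusion, and that an invertible filter without an intercept has a degenerate limit. Consistency of recursive combination weights extends to the new candidates.

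**Keywords:** invertibility, observation-driven dynamics, neural networks, nonconvex loss, synchronization.

**JEL Classification:** C22, C45, C53.

## 1 Introduction

A recursively updated forecasting model should eventually depend on the data rather than on its starting value. This property is called invertibility, and it underlies the asymptotic theory of observation-driven models (Straumann and Mikosch, 2006; Blasques et al., 2018). Kooiker, van Brummelen and Schaumburg (2026), henceforth KBS, introduce observation-driven neural networks (ODNNs). Their Proposition 3.1 establishes invertibility when only the output layer moves, so that the model is linear in its state and the loss is convex. Their best-performing specification updates every layer, and they leave its invertibility unresolved.

Available results for gradient filters rest on contraction. Donker van Heel et al. (2026, Theorem 1) allow multivariate states and nonconvex losses, provided that mean reversion outweighs the most negative curvature of the loss. Li et al. (2026) obtain moment contraction for stochastic gradient descent under convexity conditions. Such conditions exclude a network with weak weight decay whose expected loss has several local minima.

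This paper proves invertibility in that regime. We keep the unit scaling of the KBS theorem, let all layers move, and restore the intercept that is customary in score-driven models (Creal et al., 2013). For any architecture, any positive weight decay and almost every intercept, the filter is invertible once the step size is small enough. The mechanism is the saturation of the Huber loss. A run of large shocks of both signs brings all paths close together, whichever minima they were near. Afterwards they can stay together, because a path spends almost all of its time where the penalized expected loss is locally convex.

The combination of rare global contraction with local stability comes from work on synchronization by noise. The closest results are those of Tearne (2008) and Flandoli et al. (2017), and our last proof step adapts Lemma 2.5 of the latter. Their applications concern differential equations with nondegenerate additive white noise, and synchronization can fail when the noise is degenerate (Vorkastner, 2016). Here no noise is added. The only randomness is that of serially dependent data, entering through the gradient of the network, so both ingredients have to be derived from the network itself. Concentration of constant-step algorithms near stable equilibria is a classical theme (Benaïm, 1998; Fort and Pagès, 1999), of which we prove a pathwise version for dependent data.

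Our theorem asks more of the data than that of KBS, and its bound on the step size is not explicit. It does not cover Adam scaling or piecewise linear activations. For the unrestricted Adam filter of KBS we prove a negative result: it can be invertible only if its limit is degenerate.

Section 2 defines the filter. Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Model

### 2.1 Forecasting problem

Fix a horizon $h\ge1$. The target $\pi_{t+h}$ is predicted from
$$x_t=(\zeta_t^\top,\dots,\zeta_{t-L}^\top)^\top\in\mathbb R^n,$$
which stacks a bounded vector $\zeta_t$ and $L\ge0$ of its lags. The vector $\zeta_t$ may contain a clipped copy of $\pi_t$. We write $Y_t=(\pi_t,\zeta_t)$, $\mathcal F_t=\sigma(Y_s:s\le t)$ and $k=h+L$. The pair $(\pi_t,x_{t-h})$ is then a function of $Y_{t-k},\dots,Y_t$. Let $\mathcal Z$ be the support of $\zeta_t$ and let $\mathcal X=\mathcal Z^{L+1}$.

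### 2.2 Observation-driven neural networks

The network has $d\ge1$ hidden layers of arbitrary widths,
$$a_0=x,\qquad z_i=W_ia_{i-1}+b_i,\qquad a_i=\rho(z_i),\qquad f(x;\theta)=z_{d+1}\in\mathbb R .$$
The activation $\rho$ is Tanh or Sigmoid, and $\theta\in\mathbb R^p$ collects all weights and biases. The symbol $\nabla$ denotes differentiation in $\theta$.

Like KBS in their implementation, we use the Huber loss $\ell$ with threshold $\delta>0$. Its derivative is $\psi(e)=\max\{-\delta,\min\{e,\delta\}\}$. Put
$$e_t(\theta)=\pi_t-f(x_{t-h};\theta),\qquad g_t(\theta)=-\psi(e_t(\theta))\,\nabla f(x_{t-h};\theta).$$
For a weight decay $\lambda>0$ and a step size $\alpha\in(0,1/\lambda)$, the filter is
$$\theta_t=\Phi_t(\theta_{t-1}):=(1-\gamma)\bar\theta+\gamma\theta_{t-1}-\alpha g_t(\theta_{t-1}),\qquad \gamma=1-\lambda\alpha. \tag{1}$$
We call $\bar\theta\in\mathbb R^p$ the intercept. The choice $\bar\theta=0$ gives Equation (5) of KBS with unit scaling and a common step size. The penalized risk associated with (1) is
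$$U(\theta)=\mathbb E\big[\ell(e_t(\theta))-\ell(\pi_t)\big]+\tfrac\lambda2\|\theta-\bar\theta\|^2 .$$
It is finite without any moment condition on $\pi_t$, because $\ell$ is Lipschitz.

## 3 Theoretical Properties

We first state the invertibility theorem and compare it with what contraction delivers. We then explain the role of the intercept and give the consequence for forecast combination.

### 3.1 Invertibility of the filter

**ASSUMPTION 3.1:**

(i) *The sequence $\{Y_t\}_{t\in\mathbb Z}$ is stationary and $\beta$-mixing with $\sum_j\beta(j)<\infty$.*

(ii) *The support of $\pi_t$ is $\mathbb R$. The set $\mathcal Z$ is compact and has nonempty interior.*

(iii) *If $E\in\mathcal F_0$ and $E'\in\sigma(Y_1,Y_2,\dots)$ both have positive probability, then so does $E\cap E'$.*

**THEOREM 3.1:** *Let Assumption 3.1 hold. Fix any architecture, any $\delta>0$ and any $\lambda>0$. For Lebesgue almost every $\bar\theta\in\mathbb R^p$, the following statements hold.*

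(i) *The risk $U$ has finitely many critical points, each with a nonsingular Hessian. At each of them, the $p$ components of $x\mapsto\nabla f(x;\theta)$ are linearly independent functions, and $f$ depends on every predictor.*

(ii) *Let $\mathcal M$ be the set of local minimizers of $U$, and let $\mu>0$ be the smallest Hessian eigenvalue over $\mathcal M$. For every $\kappa\in(0,\mu)$ there is an $\alpha_0>0$ such that the filter (1) is invertible for all $\alpha\in(0,\alpha_0)$. Specifically, it has a unique stationary solution $\{\theta^{\mathrm s}_t\}_{t\in\mathbb Z}$, which is ergodic and a measurable function of $\{(\pi_s,x_{s-h})\}_{s\le t}$. Almost surely, for every bounded $B\subset\mathbb R^p$,*
$$e^{\kappa\alpha t}\sup_{\theta_0\in B}\Big(\|\theta_t-\theta_t^{\mathrm s}\|+|f(x_t;\theta_t)-f(x_t;\theta_t^{\mathrm s})|\Big)\to0\qquad\text{as }t\to\infty .$$

(iii) *As $\alpha\to0$, we have $\operatorname{dist}(\theta_t^{\mathrm s},\mathcal M)=O_P(\sqrt\alpha)$.*

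Appendix A proves the theorem. An intercept drawn from any density avoids the exceptional set with probability one. It can therefore be an arbitrarily small Gaussian perturbation of zero or of a pretrained network. Parts (i) and (iii) show that the limit concentrates near networks in which no parameter is locally redundant. The rate in part (ii) is asymptotic, and paths that start near different minima may take very long to merge.

Assumption 3.1 (iii) says that the past never rules out a possible future. It holds for independent data. It also holds when $Y_t$ is a function of $X_t$, where $\{X_t\}$ is a stationary Markov process of finite order $m$ whose finite-dimensional distributions have positive densities. Indeed, the Markov property gives
$$\mathbb P(E\cap E')=\mathbb E\big[\mathbb P(E\mid X_{1-m},\dots,X_0)\,\mathbb P(E'\mid X_1,\dots,X_m)\big],$$
and the two blocks have a positive joint density. For example, all of Assumption 3.1 holds when $X_t$ is a stable Gaussian vector autoregression with nonsingular innovation variance, $\pi_t$ is one of its coordinates, and $\zeta_t$ is $X_t$ clipped at $\pm c$. The network need not be correctly specified.

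### 3.2 Comparison with contraction conditions

Lemma A.1 constructs a compact convex set $K$ that absorbs all paths. On this set, the Hessian argument used by Donker van Heel et al. (2026) gives an explicit criterion, which we record to connect our setting with that of KBS.

**PROPOSITION 3.2:** *Let the data be stationary and ergodic with bounded predictors. Replace $\alpha g_t$ in (1) by $Ag_t$, where $A$ is diagonal with entries in $[0,\alpha]$, and hold the coordinates with a zero entry at their values in $\bar\theta$. Put*
$$\Lambda_1=\sup_{\mathcal X\times K}\|A^{1/2}\nabla f\|^2,\qquad \Lambda_2=\delta\sup_{\mathcal X\times K}\|A^{1/2}\nabla^2f\,A^{1/2}\| .$$
*If $\varphi=\max\{\gamma,\Lambda_1-\gamma\}+\Lambda_2<1$, then there is a unique stationary solution, and every path approaches it at rate $O(\varphi^t)$.*

When only the output layer moves, $\Lambda_2=0$ and $\Lambda_1\le\alpha V^2$, where $V$ bounds $\|(a_d^\top,1)\|$. This recovers the condition $\alpha V^2<1+\gamma$ of KBS. When $A=\alpha I$, the criterion requires $\lambda>\delta\sup\|\nabla^2f\|$, however small $\alpha$ is. Theorem 3.1 removes this lower bound on the weight decay. The next example, verified in Appendix B.2, shows that the bound cannot simply be dropped for general stationary and ergodic data.

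**EXAMPLE 3.1:** Let $f=b_2+v\tanh(wx+b_1)$ with scalar $x$, and take $\delta=100\lambda$ and $\bar\theta\in[-1,1]^4$. Let the data be i.i.d., with $x_t$ uniform on $[-1/200,1/200]$ and $\pi_t$ supported on $[202+\delta,\infty)$. For every $\alpha\le1/(3\lambda)$, there are two open sets of initializations whose paths remain at distance at least 2 from each other forever.

The only part of Assumption 3.1 that fails here is the support of $\pi_t$. With a Gaussian target, the same filter is covered by Theorem 3.1. No criterion that is uniform over data sequences could deliver that conclusion.

### 3.3 The role of the intercept

Network symmetries are known to create invariant sets that can attract stochastic gradient descent (Chen et al., 2023; Ziyin, 2023). For a filter without an intercept, they restrict the possible limits.

**PROPOSITION 3.3:**

(i) *Consider either (1) with $\bar\theta=0$, or the unrestricted Adam filter in Equations (22) and (23) of KBS with any of their hyperparameters. Suppose that a stationary sequence $\theta^{\mathrm s}_t$ satisfies $\theta_t-\theta_t^{\mathrm s}\to0$ in probability for Lebesgue almost every $\theta_0$. Then, in $\theta_t^{\mathrm s}$, all units within each hidden layer are identical. For Tanh, all parameters except the output bias are zero.*

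(ii) *Let Assumption 3.1 hold, let $\pi_t$ have no atoms, and consider (1) with Tanh, $d\ge2$ and $\bar\theta=0$. Suppose that the solution $b^*$ of $\mathbb E\psi(\pi_t-b)=\lambda b$ satisfies $|b^*|<1$. Then the filter is invertible for all sufficiently small $\alpha$, and its limit forecast does not use the predictors.*

Part (ii) holds however informative the predictors are and however weak the weight decay is. Part (i) shows that Theorem 3.1 as a whole cannot hold for every intercept.

### 3.4 Consistency and optimality of the combination weights

KBS combine a vector $\mathbf f_t$ of candidate forecasts by recursive least squares, started from a positive definite matrix. Their Proposition 3.2 and Corollary 3.2 assume that $\mathbf f_t-\mathbf f_t^{\mathrm s}\to0$ exponentially fast almost surely, that $(\mathbf f_t^{\mathrm s},\pi_{t+h})$ is stationary and ergodic with finite second moments, and that $\mathbb E[\mathbf f_t^{\mathrm s}\mathbf f_t^{\mathrm s\top}]$ is positive definite. They conclude that the weights converge almost surely to the minimizer of $\mathbb E(\pi_{t+h}-\mathbf w^\top\mathbf f_t^{\mathrm s})^2$, and that the average squared forecast error converges almost surely to the minimum.

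**COROLLARY 3.4:** *Let each of finitely many candidates satisfy the conditions of Theorem 3.1 (ii). If $\mathbb E\pi_t^2<\infty$ and $\mathbb E[\mathbf f_t^{\mathrm s}\mathbf f_t^{\mathrm s\top}]$ is positive definite, then both conclusions hold.*

The corollary is immediate. The limit forecasts are bounded, time-invariant measurable functions of the data, and Theorem 3.1 (ii) supplies the exponential convergence.

## 4 Conclusion

An observation-driven neural network can forget its initialization without frozen hidden layers and without strong weight decay. For mixing data with rich enough support, a generic intercept and a small step size suffice at every depth and width. Explicit bounds on the step size and on the merging time remain open. So does a positive result for Adam with an intercept, whose mean dynamics need not be a gradient flow.

## A Invertibility of the filter

Appendix A.1 confines the filter to a compact set. Appendix A.2 shows that, for a generic intercept, the critical points are nondegenerate and the data excite every direction at them. Appendix A.3 deduces that paths spend most of their time near $\mathcal M$. Appendix A.4 proves local and global contraction properties, which Appendix A.5 combines.

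Write $\Phi_{s,t}=\Phi_t\circ\dots\circ\Phi_{s+1}$ and $G_t(\theta)=\lambda(\theta-\bar\theta)+g_t(\theta)$. Then $\Phi_t(\theta)=\theta-\alpha G_t(\theta)$ and $\mathbb EG_t(\theta)=\nabla U(\theta)$. Norms are Euclidean or spectral unless indicated otherwise. Constants $C$ may depend on the network, the law of the data, $h$, $\delta$, $\lambda$ and $\bar\theta$, but on nothing else. From Appendix A.2 onward, Assumption 3.1 is in force and $\alpha\le1$.

### A.1 Bounds on the parameters

**LEMMA A.1:** *There is a compact convex set $K$, independent of $\alpha$ and with $\bar\theta$ in its interior, that the update maps into itself for every input in $\mathbb R\times\mathcal X$. Every bounded set of initializations is mapped into $K$ after a deterministic number of steps. All critical points of $U$ lie in $K$.*

*Proof.* Let $\theta^{(i)}$ denote the parameters of layer $i$. Since $\rho$, $\rho'$ and $\mathcal X$ are bounded, the chain rule gives $\|\nabla_{\theta^{(i)}}f\|\le C\prod_{j>i}\|W_j\|$. We can therefore define, for $i=d+1,\dots,1$ in this order, the finite radii
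$$R_i=1+\frac\delta\lambda\sup\big\{\|\nabla_{\theta^{(i)}}f(x;\theta)\|:\ x\in\mathcal X,\ \|\theta^{(j)}-\bar\theta^{(j)}\|\le R_j\text{ for all }j>i\big\}.$$
Let $K$ be the product of the closed balls with centers $\bar\theta^{(i)}$ and radii $R_i$. Whenever the layers $j>i$ of $\theta_{t-1}$ are in their balls,
$$\|\theta_t^{(i)}-\bar\theta^{(i)}\|\le\gamma\|\theta_{t-1}^{(i)}-\bar\theta^{(i)}\|+(1-\gamma)(R_i-1).$$
This proves invariance. It also proves absorption, one layer at a time from the output downward, because a bounded set stays deterministically bounded over finitely many steps. The same induction applied to $\lambda(\theta-\bar\theta)=-\mathbb Eg_t(\theta)$ locates the critical points. □

On $K$, the map $G_t$ is bounded by $C$ and $C$-Lipschitz. Define
$$H_t(\theta)=\lambda I+\mathbf 1\{|e_t(\theta)|<\delta\}\,\nabla f\,\nabla f^\top-\psi(e_t(\theta))\,\nabla^2f,\qquad H(\theta)=\mathbb EH_t(\theta),$$
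with $f$ evaluated at $(x_{t-h};\theta)$. Then
$$G_t(\theta)-G_t(\theta^\dagger)=\bar H_t\,(\theta-\theta^\dagger),\qquad \bar H_t=\int_0^1H_t\big(\theta^\dagger+s(\theta-\theta^\dagger)\big)\,ds. \tag{2}$$
The kinks of $\psi$ do not affect this identity, since the derivative of $e_t$ along the segment vanishes almost everywhere on the set where $|e_t|=\delta$. For $\theta,\theta^*\in K$ with $\|\theta-\theta^*\|\le r$,
$$\|H_t(\theta)-H_t(\theta^*)\|\le\omega_t(\theta^*,r):=Cr+C\,\mathbf 1\big\{\big||e_t(\theta^*)|-\delta\big|\le Cr\big\}. \tag{3}$$
The same bound holds on any other compact convex set, with another constant.

Call $\theta^*$ *smooth* if $\mathbb P(|e_t(\theta^*)|=\delta)=0$. At a smooth point, $\mathbb E\omega_t(\theta^*,r)\to0$ as $r\to0$. For a finite set $\mathcal S\subset K$ of smooth points, put
$$\eta_s(m,r)=\max_{\theta^*\in\mathcal S}\Big\{\Big\|\frac1m\sum_{j=1}^mH_{s+j}(\theta^*)-H(\theta^*)\Big\|+\frac1m\sum_{j=1}^m\omega_{s+j}(\theta^*,r)\Big\}.$$
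By the mean ergodic theorem, $\mathbb E\eta_0(m,r)\to0$ as $m\to\infty$ and $r\to0$. If the segments defining $\bar H_{s+1},\dots,\bar H_{s+m}$ lie within distance $r$ of some $\theta^*\in\mathcal S$, then
$$\Big\|\sum_{j=1}^m\big(\bar H_{s+j}-H(\theta^*)\big)\Big\|\le m\,\eta_s(m,r). \tag{4}$$

### A.2 Generic intercepts

Call $\theta$ *regular* if it is smooth and if $1$ and the entries of $\theta$ are linearly independent over $\mathbb Q$. Almost every $\theta$ is regular. The second requirement excludes countably many hyperplanes. Given the other parameters, the first excludes countably many values of the output bias.

The next lemma is not new in substance: see Fukumizu (1996) for one hidden layer, and Fefferman (1994) and Grohs and Trödler (2026) for identifiability and full rank in deep networks. We derive the form we need from the following case of Ax (1971, Theorem 3). If $y_1,\dots,y_N$ are holomorphic on a connected open subset of $\mathbb C^n$ and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+\operatorname{rank}(\partial y/\partial x)$ over $\mathbb C$.

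**LEMMA A.2:** *Let $\theta$ be regular. For $u\ne0$, the function $x\mapsto u^\top\nabla f(x;\theta)$ is not identically zero. Neither is any $\partial f/\partial x_j$.*

*Proof.* We work on a complex neighborhood of $x=0$. Let $c=2$ for Tanh and $c=1$ for Sigmoid. Then $e^{cz}$ and $\rho(z)$ are fractional linear functions of each other, and $\rho'$ is a quadratic polynomial in $\rho$ with leading coefficient $-1$.

*Step 1: the components of $x,a_1,\dots,a_d$ are algebraically independent.* Suppose that this holds up to layer $i-1$. Consider a relation $v_0^\top x+\sum_{j=1}^iv_j^\top z_j=\text{constant}$ with rational vectors $v_j$. Its left side is affine in $x,a_1,\dots,a_{i-1}$. The coefficient of $a_{i-1}$ is $W_i^\top v_i$, plus $v_0$ if $i=1$, and it must vanish. Regularity gives $v_i=0$. Repeating the argument gives $v_j=0$ for all $j$.

Ax's theorem thus applies to $y=(x,cz_1,\dots,cz_i)$, whose Jacobian has rank $n$. If the first $i$ layers have $N_i$ units in total, the transcendence degree is at least $2n+N_i$. The field is generated by the $2n+N_i$ components of $x,e^x,a_1,\dots,a_i$, so these are algebraically independent.

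*Step 2: the derivatives.* Let a dot denote the derivative in the direction $u$. Then $\dot z_1=\dot W_1x+\dot b_1$ and
$$\dot z_{i+1}=\dot W_{i+1}a_i+\dot b_{i+1}+W_{i+1}\big(\rho'(z_i)\odot\dot z_i\big).$$
By induction, $\dot z_i$ is a polynomial in $x,a_1,\dots,a_{i-1}$. Suppose that $\dot z_{i+1}\equiv0$. The coefficient of $a_{i,j}^2$ is $-\dot z_{i,j}$ times column $j$ of $W_{i+1}$, and this column is nonzero. Step 1 gives $\dot z_i\equiv0$, and then $\dot W_{i+1}=0$ and $\dot b_{i+1}=0$. Hence $\dot z_{d+1}\equiv0$ forces $u=0$. Finally, $\partial f/\partial x_j$ is the derivative in the nonzero direction that moves $b_1$ along column $j$ of $W_1$. □

**LEMMA A.3:** *For almost every $\bar\theta$, the set $\mathcal C$ of critical points of $U$ is finite, and each $\theta^*\in\mathcal C$ is regular with nonsingular Hessian $H(\theta^*)$. Moreover, $\operatorname{dist}(\theta,\mathcal C)\le C\|\nabla U(\theta)\|$ on $K$.*

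*Proof.* The map $\Psi(\theta)=\theta+\lambda^{-1}\mathbb Eg_t(\theta)$ is locally Lipschitz and does not depend on $\bar\theta$, and $\mathcal C=\Psi^{-1}(\bar\theta)$. By (2) and (3), $\Psi$ is differentiable at every smooth point, with derivative $H/\lambda$. Let $\mathcal N$ be the set of points that are not regular or have $\det H=0$. The area formula for Lipschitz maps gives
$$\int\#\big(\mathcal N\cap\Psi^{-1}(y)\big)\,dy=\int_{\mathcal N}|\det D\Psi|\,d\theta=0 .$$
So $\Psi(\mathcal N)$ is a null set. For $\bar\theta$ outside it, all critical points are regular and nondegenerate, hence isolated. They form a closed subset of $K$, so there are finitely many. There is at least one, because $U$ is coercive. The last inequality holds near $\mathcal C$ by nondegeneracy, and on the rest of $K$ by compactness. □

**LEMMA A.4:** *Let $\theta^*$ be a regular critical point and let $u\ne0$. Put $\xi_t=u^\top G_t(\theta^*)$ and $S_N=\xi_1+\dots+\xi_N$. Then $\sigma^2=\lim_N\mathbb ES_N^2/N$ is positive.*

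*Proof.* The variable $\xi_t$ is a bounded, centered, continuous function of $Y_{t-k},\dots,Y_t$. The limit exists by Assumption 3.1 (i). Suppose that it is zero.

*Step 1: the sums telescope.* We use the decomposition of Gordin (1969). The series $\phi_t=\sum_{j\ge1}\mathbb E[\xi_{t+j}\mid\mathcal F_t]$ converges in $L^1$, because its $j$th term has norm at most $C\|u\|\beta(j-k)$ for $j>k$. The variables $\tilde\xi_t=\xi_t+\phi_t-\phi_{t-1}$ are stationary and ergodic martingale differences, and
$$\mathbb E\Big|\sum_{t=1}^N\tilde\xi_t\Big|\le\mathbb E|S_N|+2\,\mathbb E|\phi_0|=o(\sqrt N).$$
The weak-type inequality of Burkholder (1973) states that $\mathbb P(\sum_{t\le N}\tilde\xi_t^2>a^2)\le3a^{-1}\mathbb E|\sum_{t\le N}\tilde\xi_t|$. Hence $N^{-1}\sum_{t\le N}\tilde\xi_t^2\to0$ in probability, and the ergodic theorem gives $\tilde\xi_t=0$. Thus $S_N=\phi_0-\phi_N$.

*Step 2: the sums are bounded.* Since $\mathbb E\phi_0=0$, the ergodic theorem gives $\phi_0=\lim_NN^{-1}\sum_{j\le N}S_j$. Shifting by $k$ periods shows that $\phi_k$ is almost surely a function of $Y_1,Y_2,\dots$, whereas $\phi_0$ is $\mathcal F_0$-measurable. Take $a<\operatorname{ess\,sup}\phi_0$ and $b>\operatorname{ess\,inf}\phi_0$. By Assumption 3.1 (iii), the event $\{\phi_0>a,\ \phi_k<b\}$ has positive probability. Therefore $a-b\le\|S_k\|_\infty$. It follows that $|S_N|\le\|S_k\|_\infty$ almost surely for all $N$.

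*Step 3: a contradiction.* Let $\mathcal Y$ be the support of $Y_t$. Repeated use of Assumption 3.1 (iii) shows that $N$ consecutive observations have support $\mathcal Y^N$. By continuity, the bound of Step 2 holds for every sequence with values in $\mathcal Y$. Along a periodic sequence, the sum of $\xi_t$ over one period must therefore vanish.

Take period $2k+1$. Use two different entries at position $0$ and two at position $k$, and form the mixed difference of the four sums. Only $\xi_k$ depends on both positions, so all other terms cancel. With $q(x)=u^\top\nabla f(x;\theta^*)$ and $f(x)=f(x;\theta^*)$, we obtain
$$\big[\psi(\pi-f(x))-\psi(\pi'-f(x))\big]q(x)=\big[\psi(\pi-f(x'))-\psi(\pi'-f(x'))\big]q(x').$$
By continuity and Assumption 3.1 (ii), this holds for all $\pi,\pi'\in\mathbb R$ and all $x,x'\in\mathcal X$ that differ only in their oldest block.

Let $\pi'\to-\infty$. Letting also $\pi\to\infty$ gives $q(x)=q(x')$. Choosing $\pi=f(x)$ instead then gives
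$$q(x)\big(f(x)-f(x')\big)=0 .$$
Both factors are real analytic in $x$ and the oldest block of $x'$, and the identity holds on a set with nonempty interior. One factor must vanish identically, which contradicts Lemma A.2. □

### A.3 Time spent near the local minimizers

Write $\langle y_t\rangle=\limsup_{T\to\infty}T^{-1}\sum_{t\le T}y_t$, where the sum starts at any fixed time. An *adapted path* is a solution of (1) for $t\ge t_0$, with $t_0$ deterministic and $\theta_{t_0}\in K$ measurable with respect to $\mathcal F_{t_0}$.

**LEMMA A.5:** *Let $Z_t$ be $\mathcal F_t$-measurable, let $\mathbf Y_t=(Y_{t+j},\dots,Y_{t+j'})$ with $1\le j\le j'$, and let $\Gamma$ be measurable with $|\Gamma|\le c$. Put $\bar\Gamma(z)=\mathbb E\Gamma(z,\mathbf Y_0)$. Then $\langle\Gamma(Z_t,\mathbf Y_t)-\bar\Gamma(Z_t)\rangle\le2c\beta(j)$ almost surely.*

*Proof.* Along each residue class modulo $j'$, the variables $\Gamma(Z_t,\mathbf Y_t)-\mathbb E[\Gamma(Z_t,\mathbf Y_t)\mid\mathcal F_t]$ are bounded martingale differences. Their average therefore tends to zero. The conditional expectation differs from $\bar\Gamma(Z_t)$ by at most $2c$ times the total variation distance between the law of $\mathbf Y_t$ given $\mathcal F_t$ and its unconditional law. This distance is stationary and ergodic with mean at most $\beta(j)$. □

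**LEMMA A.6:**

(a) *For any $\bar\theta$, every adapted path satisfies $\langle\|\nabla U(\theta_t)\|^2\rangle\le C\alpha$ almost surely.*

(b) *Let $\bar\theta$ be as in Lemma A.3. For $R\ge1$ there are constants $\Delta(\alpha,R)$ with $\limsup_{\alpha\to0}\Delta(\alpha,R)\le C/R^2$ such that every adapted path satisfies*
$$\big\langle\mathbf 1\{\operatorname{dist}(\theta_t,\mathcal M)>R\sqrt\alpha\}\big\rangle\le\Delta(\alpha,R)\quad\text{almost surely.}$$

*Proof.* Step 1 proves (a), which places the path near $\mathcal C$. Steps 2 and 3 exclude the critical points outside $\mathcal M$.

*Step 1: the gradient is small on average.* The function $\Gamma_t(\theta)=\nabla U(\theta)^\top(\nabla U(\theta)-G_t(\theta))$ is bounded and Lipschitz on $K$, and it has mean zero for fixed $\theta$. Since $\nabla U$ is Lipschitz on $K$,
$$U(\theta_t)\le U(\theta_{t-1})-\alpha\|\nabla U(\theta_{t-1})\|^2+\alpha\Gamma_t(\theta_{t-1})+C\alpha^2 .$$
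As $U$ is bounded on $K$, summation gives $\langle\|\nabla U(\theta_t)\|^2\rangle\le C\alpha+\langle\Gamma_t(\theta_{t-1})\rangle$. For $J>k$, write
$$\Gamma_t(\theta_{t-1})=\Gamma_t(\theta_{t-J})+\sum_{j=1}^{J-1}\big[\Gamma_t(\theta_{t-j})-\Gamma_t(\theta_{t-j-1})\big].$$
Each bracket is at most $C\alpha$ in absolute value. For $j>k$, Lemma A.5 with the state $(\theta_{t-j},\theta_{t-j-1})$ bounds its upper average by $C\alpha\beta(j-k)$. The same lemma bounds the upper average of the first term by $C\beta(J-k)$. Letting $J\to\infty$ proves (a).

For $\bar\theta$ as in Lemma A.3, it follows that
$$\big\langle\mathbf 1\{\operatorname{dist}(\theta_t,\mathcal C)>R\sqrt\alpha\}\big\rangle\le C/R^2. \tag{5}$$

*Step 2: linearization at an unstable point.* Let $\theta^*\in\mathcal C\setminus\mathcal M$. Then $H(\theta^*)u=-\nu u$ for some unit vector $u$ and some $\nu>0$. Fix $\tau\ge1$, and put $N=\lceil\tau/\alpha\rceil$ and $\xi_j=u^\top G_j(\theta^*)$. Consider any path that starts at time $0$ in
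$$B_R=\{\theta\in K:\|\theta-\theta^*\|\le R\sqrt\alpha\}.$$
By (2), the rescaled path $X_j=(\theta_j-\theta^*)/\sqrt\alpha$ satisfies
$$X_j=X_{j-1}-\alpha\bar H_jX_{j-1}-\sqrt\alpha\,G_j(\theta^*). \tag{6}$$
Gronwall's inequality gives
$$\max_{j\le N}\|X_j\|\le M:=e^{C(\tau+1)}\Big(R+\max_{j\le N}\Big\|\sqrt\alpha\sum_{i=1}^jG_i(\theta^*)\Big\|\Big).$$
Bounded, centered stationary sequences with summable strong mixing coefficients satisfy the functional central limit theorem (Doukhan et al., 1994). Hence $M=O_P(1)$ as $\alpha\to0$.

Multiplying (6) by $u^\top$ and iterating yields
$$(1+\alpha\nu)^{-N}u^\top X_N=u^\top X_0-\sqrt\alpha\sum_{j=1}^N(1+\alpha\nu)^{-j}\xi_j-\mathcal E, \tag{7}$$
where
$$\mathcal E=\alpha\sum_{j=1}^Nu^\top\big(\bar H_j-H(\theta^*)\big)\tilde X_j,\qquad \tilde X_j=(1+\alpha\nu)^{-j}X_{j-1}.$$
We have $\|\tilde X_j\|\le M$ and $\|\tilde X_{j+1}-\tilde X_j\|\le C(\sqrt\alpha+\alpha M)$. Split the sum into blocks of length $m$, and replace $\tilde X_j$ by its first value in each block. On the event $\sqrt\alpha M\le r$, Equation (4) with $\mathcal S=\{\theta^*\}$ gives
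$$|\mathcal E|\le M\,\alpha m\sum_{i=0}^{\lfloor N/m\rfloor-1}\eta_{im}(m,r)+C(\tau+1)\,m\,(\sqrt\alpha+\alpha M).$$
This bound does not depend on the starting point. In its first term, the factor multiplying $M$ has mean at most $(\tau+1)\mathbb E\eta_0(m,r)$. Letting $\alpha\to0$, and then $m\to\infty$ and $r\to0$, shows that $\sup_{\theta_0\in B_R}|\mathcal E|\to0$ in probability.

Let $2r_0$ be the smallest distance between two critical points, and define
$$\mathcal B_0=\{\sqrt\alpha M>r_0\}\cup\Big\{\sup_{\theta_0\in B_R}|\mathcal E|>Re^{-\nu\tau}\Big\}.$$
This event depends only on the data, and $\mathbb P(\mathcal B_0)\to0$ as $\alpha\to0$. Let $\mathcal B_t$ be its shift to time $t$.

*Step 3: unstable points are left.* Fix $J\ge1$ and put
$$\Xi_t=\sqrt\alpha\sum_{j=J+k}^N(1+\alpha\nu)^{-j}\xi_{t+j},$$
which is a function of $Y_{t+J},\dots,Y_{t+N}$. Summation by parts and the functional central limit theorem show that $\Xi_0$ converges in law to $\mathcal N\big(0,\sigma^2(1-e^{-2\nu\tau})/(2\nu)\big)$. Here $\sigma^2>0$ by Lemma A.4. The distribution functions therefore converge uniformly, and the limiting density is bounded uniformly in $\tau\ge1$.

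Suppose that $\theta_t\in B_R$, that $\operatorname{dist}(\theta_{t+N},\mathcal C)\le R\sqrt\alpha$, and that $\mathcal B_t$ does not occur. Then $\theta^*$ is a nearest critical point to $\theta_{t+N}$, so $\theta_{t+N}\in B_R$. For $\alpha$ below a deterministic threshold, (7) implies
$$\big|u^\top(\theta_t-\theta^*)/\sqrt\alpha-\Xi_t\big|\le R(1+\alpha\nu)^{-N}+Re^{-\nu\tau}+C(J+k)\sqrt\alpha\le3Re^{-\nu\tau}.$$
We apply (5), the ergodic theorem for $\mathcal B_t$, and Lemma A.5 for the indicator of the last event. This gives, almost surely,
$$\langle\mathbf 1\{\theta_t\in B_R\}\rangle\le\frac C{R^2}+\mathbb P(\mathcal B_0)+\sup_y\mathbb P\big(|y-\Xi_0|\le3Re^{-\nu\tau}\big)+2\beta(J).$$
The right side does not depend on the path. Its limit superior as $\alpha\to0$ is at most $C/R^2+CRe^{-\nu\tau}+2\beta(J)$, and $\tau$ and $J$ are arbitrary. Summing over the finite set $\mathcal C\setminus\mathcal M$ and adding (5) proves (b). □

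### A.4 Contraction of the filter

The first lemma concerns small neighborhoods of a path. The second concerns all of $K$.

**LEMMA A.7:** *Let $\mathcal S\subset K$ be a finite set of smooth points at which $H\succeq\mu I$, and let $0<\kappa<\mu$. There are $r,\varepsilon,\alpha_1>0$ with the following property. If $\alpha<\alpha_1$ and an adapted path satisfies $\langle\mathbf 1\{\operatorname{dist}(\theta_t,\mathcal S)>r\}\rangle\le\varepsilon$ almost surely, then almost surely there is a $\varrho>0$ such that*
$$e^{\kappa\alpha t}\operatorname{diam}\Phi_{t_0,t}\big(\{\theta\in K:\|\theta-\theta_{t_0}\|\le\varrho\}\big)\to0 .$$

*Proof.* Put $c=(\mu-\kappa)/5$, and choose $m$ and $r$ such that $\mathbb E\eta_0(m,3r)\le c$. Choose $\alpha_1$ and $\varepsilon$ such that $C\alpha_1m\le\min\{r,c,1\}$ and $Cm\varepsilon\le c$, where $C$ exceeds all constants below.

Let $\theta^\dagger_t$ be another path in $K$ with $\|\theta_s^\dagger-\theta_s\|\le r$. If $\theta_s$ is within $r$ of $\theta^*\in\mathcal S$, then both paths stay within $3r$ of $\theta^*$ for $m$ steps. By (2) and (4), over these steps their difference is multiplied by a matrix of norm
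$$\big\|(I-\alpha\bar H_{s+m})\cdots(I-\alpha\bar H_{s+1})\big\|\le1-\alpha m\mu+\alpha m\,\eta_s(m,3r)+C\alpha^2m^2 .$$
For any position of $\theta_s$, the norm is at most $e^{C\alpha m}$. Hence, whenever $\|\theta_s^\dagger-\theta_s\|\le r$,
$$\|\theta^\dagger_{s+m}-\theta_{s+m}\|\le e^{\alpha m\chi_s}\|\theta_s^\dagger-\theta_s\|,$$
where
$$\chi_s=-\mu+\eta_s(m,3r)+C\alpha m+C\,\mathbf 1\{\operatorname{dist}(\theta_s,\mathcal S)>r\}.$$

Now average over $s=t_0,t_0+m,t_0+2m,\dots$. Mixing makes the $m$-step shift ergodic, so the average of $\eta_s$ converges to its mean. The upper average of the indicator along this progression is at most $m\varepsilon$. The upper average of $\chi_s$ is therefore at most $-\mu+3c=-\kappa-2c$. Consequently,
$$D=\sup_{N\ge0}\exp\Big(\alpha m\sum_{i=0}^{N-1}(\chi_{t_0+im}+\kappa+c)\Big)\in[1,\infty)\quad\text{almost surely.}$$
Take $\varrho=r/D$. By induction on $N$, every path that starts within $\varrho$ of $\theta_{t_0}$ is within $re^{-(\kappa+c)\alpha mN}\le r$ of $\theta_{t_0+Nm}$ at time $t_0+Nm$. Intermediate times cost at most a factor $e^{C\alpha m}$. □

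**LEMMA A.8:** *For any $\bar\theta$ there is an $\alpha_2>0$ with the following property. For every $\alpha<\alpha_2$ and every $\varepsilon>0$, there is an $N$ such that $\mathbb P(\operatorname{diam}\Phi_{0,N}(K)<\varepsilon)>0$.*

*Proof.* *Step 1: a change of measure.* Let $\bar\pi=\delta+\sup_{\mathcal X\times K}|f|$ and $p_t^\pm=\mathbb P(\pm\pi_t>\bar\pi\mid\mathcal F_{t-1})$. The past event $\{p_t^+=0\}$ meets the future event $\{\pi_t>\bar\pi\}$ in a null set. Assumption 3.1 (ii) and (iii) thus give $p_t^+>0$ almost surely, and likewise $p_t^->0$. Define a probability measure $\mathbb P_N\ll\mathbb P$ by
$$\frac{d\mathbb P_N}{d\mathbb P}=\prod_{t=1}^N\Big(\frac{\mathbf 1\{\pi_t>\bar\pi\}}{2p_t^+}+\frac{\mathbf 1\{\pi_t<-\bar\pi\}}{2p_t^-}\Big).$$
Under $\mathbb P_N$ and for $1\le t\le N$, we have $|\pi_t|>\bar\pi$, and the sign $s_t$ of $\pi_t$ is a fair coin given $\mathcal F_{t-1}$. The Huber derivative is then saturated on all of $K$, so
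$$\Phi_t(\theta)=(1-\gamma)\bar\theta+\gamma\theta+s_t\,\alpha\delta\,\nabla f(x_{t-h};\theta),\qquad\theta\in K .$$

*Step 2: the curvature cancels.* The Jacobian $D_t(\theta)$ of $\Phi_{0,t}$ satisfies $D_t=(\gamma I+s_t\alpha\delta\,\nabla^2f)D_{t-1}$. The Hessian is evaluated at $(x_{t-h};\Phi_{0,t-1}(\theta))$, so it is bounded and, since $h\ge1$, $\mathcal F_{t-1}$-measurable. Expand the $2p$th power of the Frobenius norm and average over $s_t$. The term that is linear in $s_t\alpha$ drops out. For small $\alpha$, this leaves
$$\mathbb E_N\big[\|D_t\|_F^{2p}\mid\mathcal F_{t-1}\big]\le(\gamma^{2p}+C\alpha^2)\|D_{t-1}\|_F^{2p}\le(1-\alpha\lambda/2)\|D_{t-1}\|_F^{2p}.$$

*Step 3: from Jacobians to diameters.* The set $K$ is a convex body in $\mathbb R^p$, and $2p>p$. Morrey's inequality therefore gives
$$\big(\operatorname{diam}\Phi_{0,N}(K)\big)^{2p}\le C\int_K\|D_N(\theta)\|_F^{2p}\,d\theta .$$
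The right side has $\mathbb P_N$-expectation at most $C(1-\alpha\lambda/2)^N$. For large $N$, the event in the lemma has positive probability under $\mathbb P_N$, and hence under $\mathbb P$. □

### A.5 Proof of Theorem 3.1

*Proof.* Take $\bar\theta$ as in Lemma A.3. Part (i) follows from Lemmas A.2 and A.3.

Fix $\kappa\in(0,\mu)$, and take $r$, $\varepsilon$ and $\alpha_1$ from Lemma A.7 with $\mathcal S=\mathcal M$. By Lemma A.6 (b), we can choose $R$ and then $\alpha_0\le\min\{\alpha_1,\alpha_2\}$ such that $\Delta(\alpha,R)\le\varepsilon$ and $R\sqrt\alpha\le r$ for all $\alpha<\alpha_0$. Fix such an $\alpha$. The conclusion of Lemma A.7 then holds for every adapted path.

Steps 1 to 3 show that the images of $K$ shrink to a point. Step 4 constructs the stationary solution.

*Step 1: an event in the past.* Let $\boldsymbol\zeta=(\zeta_{1-k},\dots,\zeta_0)$. By Lemma A.8 and stationarity, for each $j$ there is an $N_j$ such that $\{\operatorname{diam}\Phi_{-N_j,0}(K)<1/j\}$ has positive probability. Pick a point in the support of the law of $(\Phi_{-N_j,0}(\bar\theta),\boldsymbol\zeta)$ conditional on this event. These points have a limit point $(\theta^\circ,\boldsymbol\zeta^\circ)$ in the compact set $K\times\mathcal Z^k$. It follows that for every $\iota>0$ there is an $N$ such that
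$$E_\iota=\Big\{\sup_{\theta\in K}\|\Phi_{-N,0}(\theta)-\theta^\circ\|+\|\boldsymbol\zeta-\boldsymbol\zeta^\circ\|<\iota\Big\}\in\mathcal F_0$$
has positive probability.

*Step 2: an event in the future.* The first $k$ updates use past data only through $\boldsymbol\zeta$. We can thus write
$$\Phi_{0,k}(\theta)=F(\theta,\boldsymbol\zeta,Y_1,\dots,Y_k),$$
where $F$ is Lipschitz in $(\theta,\boldsymbol\zeta)\in K\times\mathcal Z^k$ with a deterministic constant $C'$. Start an adapted path at time $k$ from
$$\theta_k^\circ=F(\theta^\circ,\boldsymbol\zeta^\circ,Y_1,\dots,Y_k),$$
which lies in $K$ by Lemma A.1. Both $\theta_k^\circ$ and the maps $\Phi_{k,t}$ depend only on $Y_1,Y_2,\dots$. Hence
$$E'_\iota=\Big\{e^{\kappa\alpha t}\operatorname{diam}\Phi_{k,t}\big(\{\theta\in K:\|\theta-\theta_k^\circ\|\le C'\iota\}\big)\to0\Big\}$$
belongs to $\sigma(Y_1,Y_2,\dots)$. By Lemma A.7, it has positive probability for some $\iota>0$.

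*Step 3: a zero-one argument.* For this $\iota$, Assumption 3.1 (iii) gives $\mathbb P(E_\iota\cap E_\iota')>0$. On $E_\iota$, the set $\Phi_{-N,k}(K)$ lies within $C'\iota$ of $\theta_k^\circ$. Define
$$\Omega_s=\big\{e^{\kappa\alpha t}\operatorname{diam}\Phi_{s,t}(K)\to0\text{ as }t\to\infty\big\}.$$
We have shown that $\mathbb P(\Omega_{-N})>0$. Invariance of $K$ gives $\Omega_s\subset\Omega_{s-1}$. These events are shifts of one another, so they have equal probability and coincide up to null sets. By ergodicity, $\mathbb P(\Omega_s)=1$ for all $s$.

*Step 4: the stationary solution.* The nonempty compact sets $\Phi_{t-N,t}(K)$ decrease in $N$. Their diameters have the same laws as $\operatorname{diam}\Phi_{0,N}(K)$, so they tend to zero in probability and, by monotonicity, almost surely. Their intersection is the single point
$$\theta_t^{\mathrm s}=\lim_{N\to\infty}\Phi_{t-N,t}(\bar\theta).$$
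This point is a time-invariant measurable function of $\{(\pi_s,x_{s-h})\}_{s\le t}$. The sequence is therefore stationary and ergodic, and it solves (1) by continuity.

Let $\theta'_t$ be any stationary solution. By Lemma A.1, for each $c$ and all large $N$,
$$\mathbb P(\theta'_0\in K)\ge\mathbb P(\|\theta'_{-N}\|\le c)=\mathbb P(\|\theta'_0\|\le c).$$
So $\theta_t'\in K$ almost surely for all $t$. Then $\theta'_t\in\Phi_{t-N,t}(K)$ for all $N$, which gives $\theta_t'=\theta_t^{\mathrm s}$.

All paths from a bounded set $B$ are in $K$ at some deterministic time $s$. From then on, they lie in $\Phi_{s,t}(K)$ together with $\theta_t^{\mathrm s}$. Step 3 and the Lipschitz continuity of $f$ on $\mathcal X\times K$ prove part (ii).

Finally, $\{\theta_t^{\mathrm s}\}$ is a stationary and ergodic adapted path, so its time averages equal expectations. Lemma A.6 (b) gives
$$\limsup_{\alpha\to0}\mathbb P\big(\operatorname{dist}(\theta_t^{\mathrm s},\mathcal M)>R\sqrt\alpha\big)\le C/R^2,$$
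which proves part (iii). □

## B Proofs of the remaining results

### B.1 Proof of Proposition 3.2

*Proof.* Invariance and absorption in Lemma A.1 remain valid, because the entries of $A$ are at most $\alpha$. Write the difference of two paths in $K$ as $A^{1/2}y_t$, with $y_t$ zero in the frozen coordinates. By (2),
$$y_t=\big(\gamma I-A^{1/2}(\bar H_t-\lambda I)A^{1/2}\big)y_{t-1}.$$
The subtracted matrix is symmetric, with eigenvalues in $[-\Lambda_2,\Lambda_1+\Lambda_2]$. Hence $\|y_t\|\le\varphi\|y_{t-1}\|$. Existence, uniqueness and convergence follow as in Step 4 of Appendix A.5. □

### B.2 Verification of Example 3.1

Consider the region $|v|\le101$, $|b_2|\le101$, $|w|\le52$. There $|f|\le202$, so $\psi=\delta$ and the update is
$$\theta\mapsto(1-\alpha\lambda)\theta+\alpha\lambda(\bar\theta+100\nabla f).$$
The entries of $\bar\theta+100\nabla f$ for $v$, $b_2$ and $w$ are bounded by $101$, $101$ and $51.5$. The region is thus invariant, and $|wx|\le1/2$ on it.

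Suppose in addition that $v\ge1$ and $b_1\ge1$, and put $z=wx+b_1\ge1/2$. Since $-1+100\tanh(1/2)>1$, the next value of $v$ is at least 1. If $b_1\ge2$, the next value of $b_1$ is at least $2-3\alpha\lambda\ge1$. If $b_1<2$, then $z\le5/2$ and $-1+100v/\cosh^2z>1$, so the next value of $b_1$ is again at least 1.

The part of the region with $v,b_1\ge1$ is therefore invariant. Reversing signs shows the same for the part with $v,b_1\le-1$. Both parts have nonempty interior, and their distance is at least 2. □

### B.3 Proof of Proposition 3.3

*Proof.* *Part (i).* Let $\Pi$ be the signed permutation matrix that exchanges two units of one hidden layer. For Tanh, $\Pi$ may instead reverse the signs of the incoming weights, bias and outgoing weights of one hidden unit. In both cases $f(x;\Pi\theta)=f(x;\theta)$ and $g_t(\Pi\theta)=\Pi g_t(\theta)$.

The gradient of the $\ell_1$ penalty of KBS transforms in the same way. So does the Adam direction, since it is computed coordinatewise from zero initial moments and is odd in the sequence of gradients. The learning-rate and persistence matrices commute with $\Pi$, because they single out only the output bias. The path from $\Pi\theta_0$ is therefore $\Pi\theta_t$.

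For almost every $\theta_0$, the assumed convergence holds from both $\theta_0$ and $\Pi\theta_0$. Hence $\Pi\theta_t^{\mathrm s}-\theta_t^{\mathrm s}\to0$ in probability. By stationarity, $\Pi\theta_t^{\mathrm s}=\theta_t^{\mathrm s}$ almost surely. Letting $\Pi$ range over all exchanges and sign reversals proves the claim.

*Part (ii).* Let $\mathcal L$ be the line on which all parameters except the output bias $b$ vanish. On $\mathcal L$, we have $f=b$, and only the last entry of $\nabla f$ is nonzero. The line is therefore invariant for every input. The point $\theta^*\in\mathcal L$ with $b=b^*$ is a smooth critical point. Since $\partial U/\partial b=\lambda b-\mathbb E\psi(\pi_t-b)$ on $\mathcal L$, we have $\|\nabla U(\theta)\|\ge\lambda\|\theta-\theta^*\|$ there.

For $d\ge2$, a Taylor expansion gives
$$f(x;\theta)=b_{d+1}+W_{d+1}b_d+O(\|\theta-\theta^*\|^3).$$
Thus $\nabla^2f(x;\theta^*)$ does not depend on $x$ and has norm 1. Using $\mathbb E\psi(\pi_t-b^*)=\lambda b^*$, we obtain $H(\theta^*)\succeq\lambda(1-|b^*|)I$.

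By Lemma A.6 (a), every adapted path in $\mathcal L$ satisfies $\langle\mathbf 1\{\|\theta_t-\theta^*\|>r\}\rangle\le C\alpha/r^2$. For small $\alpha$, Lemma A.7 with $\mathcal S=\{\theta^*\}$ therefore applies to all these paths.

Steps 1 to 3 of Appendix A.5 use Lemma A.7 only for the path started at $\theta_k^\circ$. Here $\bar\theta=0$ lies in the closed invariant set $\mathcal L$, so $\theta^\circ$ and $\theta^\circ_k$ lie in $\mathcal L$ as well. Those steps and the construction in Step 4 then give invertibility, with $\theta_t^{\mathrm s}\in\mathcal L$. The limit forecast is the stationary solution of $b_t=\gamma b_{t-1}+\alpha\psi(\pi_t-b_{t-1})$, in which the predictors do not appear. □
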